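# The Price of One Timescale: Linear Policy Evaluation Accelerates Only When the Stepsizes Separate

Claude

*Autonomous unpublished manuscript*

## Abstract

Dalal, Szörényi and Thoppe asked whether two-timescale reinforcement learning has a provable advantage over its one-timescale counterpart, and suggested looking at how iteration complexity depends on conditioning. We show that the advantage is quadratic and that no redesign of a linear one-timescale method removes it. Let $1/\kappa$ bound the smallest eigenvalue of the feature covariance from below. Every consistent linear one-timescale algorithm needs $\kappa^{1-o(1)}$ iterations in the worst case, whatever auxiliary iterates, target parameters, stepsizes, momentum or averaging it uses. The hard problems are random walks on a cycle with two features. The bound holds off-policy at every discount factor, and on-policy with an exponent that tends to one with the discount factor. In contrast, a two-timescale algorithm with stepsizes $n^{-\alpha}$ and $n^{-\beta}$, one sample per step and no knowledge of $\kappa$ reaches its $n^{-\alpha/2}$ rate after $O(\kappa^{1/(2(\alpha-\beta))})$ iterations. With tuned stepsizes, its transient lasts $\tilde O(\sqrt\kappa)$ iterations. Both exponents, $1$ and $1/2$, are tight.

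## 1 Introduction

Many policy evaluation methods in Reinforcement Learning (RL) are linear Stochastic Approximation (SA) schemes of the form

$$X^{(1)}_{n+1}=X^{(1)}_n+\alpha_n\big[h_1(X_n)+M^{(1)}_{n+1}\big],\qquad X^{(2)}_{n+1}=X^{(2)}_n+\beta_n\big[h_2(X_n)+M^{(2)}_{n+1}\big].\tag{1}$$

Here $X_n=(X_n^{(1)},X_n^{(2)})$, the maps $h_i$ are affine, and $M_n^{(i)}$ is noise. The gradient Temporal Difference (TD) methods GTD(0), GTD2 and TDC are the standard examples (Sutton et al. 2009). Such a scheme can be run in *one-timescale* mode, with $\alpha_n/\beta_n$ constant, or in *two-timescale* mode, with $\alpha_n/\beta_n\to0$.

Dalal, Szörényi and Thoppe (2020) proved tight finite-time rates for the second mode. They observed that the order of these rates in $n$ favours the first, and asked what two timescales provably buy. Citing the heavy-ball method, they suggested that the answer lies in the dependence on eigenvalues.

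Later work has given little reason to separate the stepsizes. Kaledin et al. (2020) and Haque, Khodadadian and Maguluri (2024) sharpened the two-timescale rates. The latter also showed that a system satisfying the usual two-timescale stability assumption converges at a suitable constant ratio. The TDC sample complexity of Li et al. (2024) has degree seven in the inverse eigenvalues. Gradient TD methods with a single stepsize have also been developed (Liu et al. 2015; Yao 2023).

We now turn to the closest lower bounds. Li, Lan and Pananjady (2021) bound the horizon dependence of methods that stay in the span of TD directions. Azizian et al. (2020) and Chen et al. (2026) relate acceleration to the shape of a prescribed spectral set. Shugart and Altschuler (2025) show that treating the two players of a min-max problem differently gains a constant factor. In these works, the vector field or its spectral set is given. In RL the field is a design choice, and one may hope that enough auxiliary iterates would produce a favourable spectrum. To show that two timescales are necessary, one must rule out all such designs.

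### Our Contributions

Theorem 4 rules them out. It covers every finite collection of iterates whose mean field is polynomial in the matrices of the problem and has the TD solution as an equilibrium. Theorem 5 supplies an algorithm of the form (1) that breaks this barrier, on- and off-policy, without projections. Three conclusions follow.

**A quadratic gap.** The optimal exponent of $\kappa$ is $1$ with one timescale and $1/2$ with two. Further timescales do not improve it.

**Momentum cannot replace separation.** In least-squares regression, momentum alone gives $\sqrt\kappa$ (Jain et al. 2018). In policy evaluation it cannot, even when tuned to $\kappa$.

**The separation must be polynomial.** The barrier persists when the stepsize ratio is as small as $\kappa^{-c}$, for some $c>0$ depending on the algorithm.

The new part of the proof is a theorem saying that a correct equilibrium forces the eigenvalues to surround the origin. The reduction from algorithms to polynomials is classical, and our consistency condition follows Arjevani, Shalev-Shwartz and Shamir (2016). We also use the Newton polygon method and Carleman's differential inequality (Garnett and Marshall 2005, Appendix G).

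## 2 Main Result

We observe i.i.d. triples $(\phi_n,r_n,\phi_n')$ distributed as $(\phi(s),r,\phi(s'))$. Here $\phi(s)\in\mathbb R^d$ is a feature vector, $s$ is drawn from a sampling law, and $s'$ follows $s$ under the target policy. The problem is *on-policy* if the sampling law is stationary for that policy. For a discount factor $\gamma\in(0,1)$, put $\psi=\phi-\gamma\phi'$ and

$$A=\mathbb E[\phi\psi^\top],\quad C=\mathbb E[\phi\phi^\top],\quad b=\mathbb E[r\phi],\quad \theta^*=A^{-1}b,\quad \varsigma^2=\mathbb E(r-\psi^\top\theta^*)^2 .$$

The error in the value function is $\|\theta-\theta^*\|_C$, where $\|\theta\|_C^2=\theta^\top C\theta$.

$\mathcal A_1$ **(Conditioning).** $\|\phi(s)\|\le1$ for all $s$, and $C\succeq I/\kappa$.

$\mathcal A_2$ **(Regularity).** There are $S,L\ge1$ and $\sigma>0$ such that $\phi(s)^\top C^{-1}\phi(s)\le S$ for all $s$, $\ \mathbb E[\psi\psi^\top]\preceq L^2C$, and $\sigma_{\min}(C^{-1/2}AC^{-1/2})\ge\sigma$.

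The constants in $\mathcal A_2$ are invariant under a change of feature basis. On-policy, one can always take $L=2$ and $\sigma=1-\gamma$.

**Definition 1 (Linear Algorithm).** A linear algorithm of *size* $m$ is a field $h(X)=Hb-GX$ on $(\mathbb R^d)^m$. Here $G$ and $H$ are $m\times m$ and $m\times1$ arrays of real noncommutative polynomials in $A,A^\top,C$, of degree at most $m$, with constant terms allowed. The first block of $X$ is the estimate $\theta$. The algorithm is *consistent* if, whenever $A$ is invertible, $h$ has a zero $X^*$ with first block $\theta^*$.

**Definition 2 (One-Timescale Run).** A one-timescale run is a sequence

$$X_{n+1}=X_0+\sum_{k=0}^n\omega_{n,k}\,[h(X_k)+M_{k+1}],\tag{2}$$

where the weights $\omega_{n,k}$ are deterministic real numbers and $\{M_n\}$ is an integrable martingale difference sequence.

If $\alpha_n=\eta\beta_n$, then (1) is such a run of $h=(\eta h_1,h_2)$. Other weights give momentum, extragradient steps, negative stepsizes and iterate averaging.

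**Definition 3 (Cycle Problems).** Let $s$ be uniform on $\mathbb Z_k$, $k\ge3$, and let the step $s'-s$ be independent of $s$. For $\lambda_1,\lambda_2\in[1/\kappa,\gamma^2/8]$ and $\theta^*\in\mathbb R^2$, set

$$\phi(s)=\Big(\sqrt{2\lambda_1}\cos\tfrac{2\pi s}k,\ \sqrt{2\lambda_2}\sin\tfrac{2\pi s}k\Big),\qquad r=\psi^\top\theta^*.$$

Then $\varsigma=0$ and

$$C=\operatorname{diag}(\lambda_1,\lambda_2),\qquad A=C^{1/2}\begin{pmatrix}x&-y\\y&x\end{pmatrix}C^{1/2},\qquad x+\mathrm iy=1-\gamma\,\mathbb E\,e^{-2\pi\mathrm i(s'-s)/k}.\tag{3}$$

- The *on-policy family* $\mathcal H_\kappa$ consists of these problems with $(x,y)$ in $\mathcal N=\{|x+\mathrm iy-1|<\gamma\}$.
- In the *off-policy family* $\mathcal H_\kappa$, the successor lies on a second copy of the cycle, whose features are multiplied by $2/\gamma$. This replaces $\gamma$ by $2$ in (3). We keep the problems with $(x,y)$ in $\mathcal N=\{1/2<|x+\mathrm iy|<1\}$.

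Every point of $\mathcal N$ occurs, because the inscribed regular polygons cover the open unit disc. Both families satisfy $\mathcal A_1$. They satisfy $\mathcal A_2$ with $(S,L,\sigma)=(2,2,1-\gamma)$ and $(8/\gamma^2,3,1/2)$, respectively.

**Theorem 4 (Main Result).** *Fix $m\ge1$ and $\delta\in(0,1)$. There are $K=K(m)$ and $\gamma_0=\gamma_0(m,\delta)<1$ with the following property. Let $\mathcal H_\kappa$ be the off-policy family with any $\gamma$, or the on-policy family with any $\gamma\ge\gamma_0$. For every consistent linear algorithm of size $m$, there is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, all weights in (2) and all $n$,*

$$\sup_{\mathcal H_\kappa}\ \sup_{\|X_0-X^*\|=1}\mathbb E\|X_n-X^*\|\ \ge\ \exp(-n/\kappa^{1-\delta}),\tag{4}$$

$$\sup_{\mathcal H_\kappa}\ \sup_{\|X_0-X^*\|=1}\mathbb E\|\theta_n-\theta^*\|_C\ \ge\ \kappa^{-K}\exp(-n/\kappa^{1-\delta}).\tag{5}$$

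*Suppose further that the coefficients of the algorithm are polynomials in a parameter $\eta$, and that it is consistent for every $\eta>0$. Then there is $c>0$ such that (4) and (5) hold whenever $\kappa^{-c}\le\eta\le c$.*

**Theorem 5 (Two Timescales Accelerate).** *Assume $\mathcal A_1$ and $\mathcal A_2$. Algorithm (6) below has the form (1) and uses one sample and $O(d)$ operations per step. Let $\mathcal E_0$ be its initial error (7), which equals $\|\theta^*\|_C^2$ when it starts from zero.*

1. *Let $\alpha_n=(n+1)^{-\alpha}$ and $\beta_n=(n+1)^{-\beta}$ with $1>\alpha>\beta>0$. There is $K_1=K_1(S,L,\sigma,\alpha,\beta)$ such that*
$$\mathbb E\|\theta_n-\theta^*\|_C^2\le e^{-n^{1-\alpha}/K_1}\mathcal E_0+K_1\varsigma^2n^{-\alpha}\qquad\text{for all } n\ge K_1\kappa^{1/(2(\alpha-\beta))}.$$
2. *There is $K_2$, polynomial in $S$, $L$ and $1/\sigma$, such that the stepsizes $\beta_n=1/K_2$ and $\alpha_n=\bar\alpha\le1/(K_2^2\sqrt\kappa)$ give*
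$$\mathbb E\|\theta_n-\theta^*\|_C^2\le K_2\big(e^{-\bar\alpha n/K_2}\mathcal E_0+\bar\alpha\varsigma^2\big)\qquad\text{for all }n.$$

*Proof.* See Appendix C. ∎

### Comments on Main Result

1. Bound (4) says that halving the error takes $\Omega(\kappa^{1-\delta})$ iterations. Bound (5) ignores the auxiliary iterates, so it is meaningful even when $X^*$ is not unique. It says that accuracy $\epsilon$ takes at least $\kappa^{1-\delta}(\ln\frac1\epsilon-K\ln\kappa)$ iterations.
2. The weights may depend on $\kappa$, and the algorithm may depend on $\gamma$. The noise may vanish, so minibatches and unbiased variance reduction do not help.
3. The second part of Theorem 5 gives sample complexity $\tilde O(\sqrt\kappa+\varsigma^2/\epsilon^2)$ for fixed $S,L,\sigma$. The gain is in the transient term. Here the ratio is constant in $n$ but polynomially small in $\kappa$, as the last part of Theorem 4 requires.

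### 2.1 Tightness

**Proposition 6.**

1. *On every on-policy problem with $\mathcal A_1$ and $\varsigma=0$, TD(0) with stepsize $(1-\gamma)/4$ satisfies $\mathbb E\|\theta_n-\theta^*\|^2\le e^{-(1-\gamma)^2n/(4\kappa)}\|\theta_0-\theta^*\|^2$.*
2. *Allow the weights in (2) to be $m\times m$ matrices acting on the blocks, so that any number of timescales is permitted. If $X_0=0$ and $\kappa\ge16/\gamma^2$, then each of the two families contains a problem with $\theta^*\ne0$ and*
$$\mathbb E\|\theta_n-\theta^*\|_C\ge\exp\big(-91(mn+1)/(\gamma\sqrt\kappa)\big)\,\|\theta^*\|_C .$$

*Proof.* See Appendix A. ∎

## 3 Applications to Reinforcement Learning

### 3.1 Existing Algorithms

At a constant ratio $\eta$, the following methods are consistent linear algorithms of size two with state $(\theta,w)$. Theorem 4 therefore applies to each of them, with any momentum or averaging added.

| Method | Mean update of $\theta$ | Mean update of $w$ |
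|---|---|---|
| GTD(0) | $\eta A^\top w$ | $b-A\theta-w$ |
| GTD2 | $\eta A^\top w$ | $b-A\theta-Cw$ |
| TDC | $\eta[b-A\theta+(A^\top-C)w]$ | $b-A\theta-Cw$ |
| Averaged-target TD (Lee and He 2019) | $\eta(w-\theta)$ | $b+(C-A)\theta-Cw$ |

It also applies to TD(0), and to schemes that estimate $A^\top(b-A\theta)$ from independent samples.

### 3.2 An Accelerated GTD Algorithm

For $v=(\theta,w)\in\mathbb R^{2d}$, the sampled GTD2 direction is

$$\hat h_n(v)=\big(\psi_n\phi_n^\top w,\ \ \phi_n(r_n-\psi_n^\top\theta-\phi_n^\top w)\big).$$

Its mean vanishes at $v^*=(\theta^*,0)$. The algorithm keeps slow iterates $v,p\in\mathbb R^{2d}$ and fast iterates $\bar v,\bar p\in\mathbb R^{2d}$. With

$$g_n=(I_2\otimes\phi_n\phi_n^\top)(\bar v_n-v_n)-\frac{\hat h_n(v_n)}{16L},$$

its update is

$$\begin{aligned}v_{n+1}&=v_n+\alpha_n(\bar v_n-v_n),&\qquad \bar v_{n+1}&=\bar v_n+\beta_n(\bar p_n-p_n-g_n),\\ p_{n+1}&=p_n+\alpha_n(\bar p_n-p_n),&\bar p_{n+1}&=\bar p_n-\beta_ng_n.\end{aligned}\tag{6}$$

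Writing $\mathbf C=I_2\otimes C$, we measure its error by

$$\mathcal E_n=\|v_n-v^*\|_{\mathbf C}^2+\|\bar v_n-v_n\|^2+\|\bar p_n-p_n\|^2_{\mathbf C^{-1}}.\tag{7}$$

The slow iterates are moving averages, as in Lee and He (2019). The fast ones precondition the GTD2 direction by $\mathbf C^{-1}$, an idea familiar from least-squares policy evaluation (Nedić and Bertsekas 2003). They do so by an accelerated regression step, whose noise we control in the norms used by Jain et al. (2018).

At any constant ratio, (6) is a consistent linear algorithm of size eight. Also, $\mathcal E_0\le5\kappa\|X_0-X^*\|^2$. Theorems 4 and 5 therefore separate the two modes of a single algorithm.

**Corollary 7.** *Fix $K'>K(8)$. Let $T$ be the number of iterations that (6) needs to guarantee $\mathbb E\|\theta_n-\theta^*\|_C\le\kappa^{-K'}$ on the off-policy family, from every start with $\|X_0-X^*\|=1$.*

1. *At any fixed ratio $\alpha_n/\beta_n$, with the best stepsizes, $T\ge\kappa^{1-o(1)}$.*
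2. *With $\alpha_n=(n+1)^{-\alpha}$ and $\beta_n=(n+1)^{-\beta}$, $\ T=O(\kappa^{1/(2(\alpha-\beta))})$.*

The two-timescale mode thus wins whenever $\alpha-\beta>1/2$. In this regime $\beta_n$ is not square-summable.

## 4 Outline of Proof of the Main Result

We first derive Theorem 4 from two intermediate results. Section 4.1 proves the first of them, and Appendix B proves all the lemmas.

Taking expectations in (2) gives

$$\mathbb EX_n-X^*=q_n(G)(X_0-X^*),\qquad q_0=1,\quad q_{n+1}(z)=1-z\sum_{k\le n}\omega_{n,k}q_k(z).\tag{8}$$

Thus $q_n$ has degree at most $n$, and $q_n(0)=1$. Let $\Pi$ be the projection onto the first block. We need three notions.

- Given $K_0$, the *visible spectrum* $\Sigma_\kappa$ is the set of $z\in\mathbb C$ with the following property. For some problem in $\mathcal H_\kappa$, $z$ is an eigenvalue of $G$ and $|q(z)|\le\kappa^{K_0}\|\Pi q(G)\|$ for every real polynomial $q$.
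- A set of directions is *$\Theta$-dense* if every direction is within angle $\Theta/2$ of one of them. A set $\Sigma\subset\mathbb C$ is *$\Theta$-dense on $[r',r'']$* if, for each $r$ in this interval, the arguments of its points of modulus $r$ are $\Theta$-dense.
- The region $\mathcal N$ is *$\rho$-wide* if it contains a point $(x',0)$ and a segment $\{x\}\times[\rho x,2\rho x]$ with $x>0$.

The off-policy region is $\rho$-wide for every $\rho$: take $x=(2+4\rho^2)^{-1/2}$. The on-policy region is $\rho$-wide if $2\rho<\gamma/\sqrt{1-\gamma^2}$: take $x=1-\gamma^2$.

**Theorem 8.** *There are a constant $K_0$ and a finite set $\mathcal F$ of rational pairs $0<\nu\le\bar\nu$, both depending only on $m$, and a constant $\rho_0(m,\delta)$, for which the following holds. Suppose $\mathcal N$ is $\rho_0$-wide. For every consistent linear algorithm of size $m$, there are $(\nu,\bar\nu)\in\mathcal F$ and $\Gamma\ge2$ such that, for each $\kappa\ge\Gamma$, either $0\in\Sigma_\kappa$ or both of the following hold:*

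1. *$\Sigma_\kappa$ is $\frac{2\pi(1+\delta)}{\nu+\bar\nu}$-dense on $[\Gamma\kappa^{-1/\bar\nu},1/\Gamma]$.*
2. *$\Sigma_\kappa$ is $\frac{2\pi(1+\delta)}{\nu}$-dense on $[\Gamma\kappa^{-1/\nu},1/\Gamma]$.*

For example, TD(0) with $\lambda_1=\lambda_2=t$ has eigenvalues $t(x\pm\mathrm iy)$. When $y\gg x$, these fill two nearly opposite rays, and $\nu=\bar\nu=1$. Other algorithms may change the number and lengths of the rays. The next lemma shows that these changes cancel.

**Lemma 9.** *Let $0<r_2\le r_1\le r_0/2$. Suppose $\Sigma$ is $\Theta_1$-dense on $[r_1,r_0]$ and $\Theta_2$-dense on $[r_2,r_1]$. Then every polynomial $q$ of degree at most $n$ with $q(0)=1$ satisfies*

$$\sup_\Sigma|q|\ge\exp\Big(-32n\,(r_1/r_0)^{\pi/\Theta_1}(r_2/r_1)^{\pi/\Theta_2}\Big).$$

*Proof of Theorem 4.* Choose $\gamma_0$ so that the on-policy region is $\rho_0$-wide for $\gamma\ge\gamma_0$. We claim that, for a suitable $B=B(m,\delta)$,

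$$\sup_{\Sigma_\kappa}|q_n|\ge\exp(-n/\kappa^{1-\delta})\qquad\text{whenever }\kappa\ge\Gamma^B.\tag{9}$$

This is clear if $0\in\Sigma_\kappa$. Otherwise, apply Lemma 9 with $r_0=1/\Gamma$, $r_1=\Gamma\kappa^{-1/\bar\nu}$ and $r_2=\Gamma\kappa^{-1/\nu}$. We have $r_1\le r_0/2$ when $B$ is large. Since

$$\frac{\nu+\bar\nu}{2}\cdot\frac1{\bar\nu}+\frac\nu2\Big(\frac1\nu-\frac1{\bar\nu}\Big)=1,$$

the lemma gives $\sup_{\Sigma_\kappa}|q_n|\ge\exp(-32n\Gamma^{\nu+\bar\nu}\kappa^{-1/(1+\delta)})$. As $1/(1+\delta)>1-\delta$, this proves (9) for large $B$.

Bounds (4) and (5), with $K=K_0+1/2$, now follow from (8), (9), Jensen's inequality and $\|\theta\|_C\ge\kappa^{-1/2}\|\theta\|$.

For the last assertion, Cayley–Hamilton shows that only polynomials of degree less than $2m$ need testing in the definition of $\Sigma_\kappa$. The conclusion of Theorem 8 is therefore a first-order condition on $(\eta,\Gamma)$ over the reals. Such conditions define semialgebraic sets, and a semialgebraic function of one variable grows at most polynomially (Bochnak, Coste and Roy 1998, Propositions 2.2.4 and 2.6.1). Apply this to the infimum of the admissible $\Gamma$, as a function of $1/\eta$. For some $B'$ and all small $\eta$, we can then take $\Gamma\le\eta^{-B'}$. Hence (9) holds for $\kappa\ge\eta^{-BB'}$. ∎

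### 4.1 Proof of Theorem 8

Parametrize the matrices in (3) by $\iota=(\lambda_1,\lambda_2,x,a)$, where $a=y\sqrt{\lambda_1\lambda_2}$. Then

$$A=\begin{pmatrix}x\lambda_1&-a\\a&x\lambda_2\end{pmatrix},$$

so $G$ and $H$ are polynomial in $\iota$. Put $D=8m^3$ and $\tau=y^2$. The first lemma collects everything we use about the algorithm.

**Lemma 10.** *There are real polynomials $\chi(z;\iota)$, monic in $z$, and $\Delta(\iota)\not\equiv0$, both of total degree at most $D$, and a constant $\Gamma_0$, with the following properties.*

1. *For every cycle problem, each root $z$ of $\chi(\cdot;\iota)$ is an eigenvalue of $G$. Moreover, $|\Delta(\iota)q(z)|\le\Gamma_0\|\Pi q(G)\|$ for all real polynomials $q$.*
2. *The polynomial $\chi$ is even in $a$. Substituting $a^2=\tau\lambda_1\lambda_2$ thus gives a polynomial $P(z,\lambda_1,\lambda_2;x,\tau)$.*
3. *There are polynomials $\chi_1,\chi_2$, monic in $z$, such that $P=\chi_1(z,\lambda_1;x)\,\chi_2(z,\lambda_2;x)$ whenever $\tau\lambda_1\lambda_2=0$.*
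4. *$P(0,\lambda_1,\lambda_2;x,-x^2)\equiv0$.*

A *path* is a curve $\iota(t)$ along which $(x,y)\in\mathcal N$ is fixed, $\lambda_1=c_1t^u$ and $\lambda_2=c_2t^v$, with $c_1,c_2,u,v>0$. Write $\bar u=\max(u,v)$. Limits along a path are taken as $t\downarrow0$.

**Lemma 11.** *Fix a path and an integer $N>\bar u$, and suppose $K_0\ge(ND+1)/\bar u$.*

1. *There are $\Gamma$ and a continuous curve $\tilde\iota(t)=\iota(t)+O(t^N)$ such that all roots of $\chi(\cdot;\tilde\iota(t))$ lie in $\Sigma_\kappa$ whenever $\Gamma\kappa^{-1/\bar u}\le t\le1/\Gamma$.*
2. *Suppose that $t^{-E}\chi(t\zeta;\iota(t))$ converges coefficientwise to a nonzero polynomial $Q(\zeta)$, for some $E<N$. Suppose also that the arguments of the nonzero roots of $Q$ are $\Theta'$-dense. Then, for each $\Theta>\Theta'$, there is $\Gamma$ such that $\Sigma_\kappa$ is $\Theta$-dense on $[\Gamma\kappa^{-1/\bar u},1/\Gamma]$ for all $\kappa$.*

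**Lemma 12.** *Let $f=\min_{(i,j)\in\mathcal I}F_{ij}$, where $\mathcal I\subseteq\{0,\dots,D\}^2$ and $F_{ij}(u,v)=c_{ij}+iu+jv$. Suppose $u_1<u_2$ and*

$$f(u_1,u_1)+f(u_2,u_2)-f(u_1,u_2)-f(u_2,u_1)\le-T<0.$$

*Then there are indices $(i,j),(i',j')$ with $i<i'$ and $j<j'$, and a point of $[u_1,u_2]^2$, at which:*

- *$f=F_{ij}=F_{i'j'}$;*
- *$F_{i''j''}\ge f+T/(2(D+1)^6)$ for every index $(i'',j'')$ off the line through $(i,j)$ and $(i',j')$.*

*Proof of Theorem 8.* Let $\mathcal N$ be $\rho$-wide, with $\rho\ge1$ to be fixed in Step 5. The coefficients of $\chi_1$ and $\chi_2$ are polynomials in $x$. As $\mathcal N$ is open, we can choose $x$ and $x'$ in the definition of wideness to avoid the zeros of those coefficients that do not vanish identically. The same monomials in $(z,\lambda)$ then occur at $x$ and at $x'$.

In each use of Lemma 11 below, the exponents $u,v,E,N$ come from a finite list depending only on $m$. This determines $K_0$ and $\mathcal F$.

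**Step 1: a degenerate case.** Suppose $\chi_1$ or $\chi_2$ vanishes identically at $z=0$. Take the path $\lambda_1=\lambda_2=t$ at $(x',0)$, with $N=2D+1$. Let $\varrho(t)$ be the smallest modulus of a root of $\chi(\cdot;\tilde\iota(t))$. The product of these roots is $O(t^N)$, so $\varrho(t)\le t^2$ for small $t$.

Fix a small $t_1$. If $\varrho(t_1)=0$, then $0\in\Sigma_\kappa$ for large $\kappa$. Otherwise, by continuity of $\varrho$, the set $\Sigma_\kappa$ meets every circle with radius between $O(\kappa^{-2})$ and $\varrho(t_1)$. The theorem then holds with $\nu=\bar\nu=1/2$. We exclude this case from now on.

**Step 2: rays from a single feature.** Write the lowest-order term in $z$ of each nonzero coefficient of $\lambda_1^i$ in $\chi_1$ as $k_i^1z^{\ell_i^1}$. Define $k_j^2$ and $\ell_j^2$ likewise. The index $0$ occurs in both, as $\chi_1$ and $\chi_2$ are monic. Let $i_*$ and $j_*$ be the least indices with $\ell^1_{i_*}=0$ and $\ell^2_{j_*}=0$.

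Both are positive. Indeed, if $i_*=0$, then $P(0,0,\lambda_2;x,\tau)$ is a nonzero polynomial in $\lambda_2$ that does not depend on $\tau$. This contradicts Lemma 10(4). The same argument applies to $j_*$. Set

$$\nu=\min\Big\{\min_{i<i_*}\frac{\ell_i^1}{i_*-i},\ \min_{j<j_*}\frac{\ell_j^2}{j_*-j}\Big\}>0,$$

and assume by symmetry that the first minimum attains it.

Take the path $\lambda_1=\lambda_2=t^\nu$ at $(x',0)$. Then

$$t^{-\nu i_*}\chi_1(t\zeta,t^\nu;x')\ \longrightarrow\sum_{i:\ \ell_i^1=\nu(i_*-i)}k_i^1\zeta^{\ell_i^1}.$$

The limit is nonconstant and has a nonzero constant term. Its exponents are integer multiples of $\nu$, so their greatest common divisor is at least $\nu$. Its roots are thus invariant under a rotation by a positive angle of at most $2\pi/\nu$. Also, $\chi_2(t\zeta,t^\nu;x')$ divided by its lowest power of $t$ tends to a nonzero polynomial. Lemma 11 now gives the second density statement.

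**Step 3: consistency forces an interaction.** From here on we work at $x$. Let $\varphi(\tau)$ be the coefficient of $z^0\lambda_1^{i_*}\lambda_2^{j_*}$ in $P$. By Lemma 10,

$$\varphi(0)=k^1_{i_*}k^2_{j_*}\ne0,\qquad\varphi(-x^2)=0.$$

Put $\tilde\varphi(w)=\varphi(\rho^2x^2w)$. By the mean value theorem and equivalence of norms on polynomials of degree at most $D$,

$$|\varphi(0)|\le\rho^{-2}\max_{[-1,1]}|\tilde\varphi'|\le C_D\,\rho^{-2}\max_{[1,4]}|\tilde\varphi|,$$

where $C_D$ depends only on $D$. We can therefore fix $\tau\in[\rho^2x^2,4\rho^2x^2]$ such that

$$\ln|\varphi(\tau)/\varphi(0)|\ge T:=\ln(\rho^2/C_D).$$

The point $(x,\sqrt\tau)$ lies in $\mathcal N$, and $T>0$ for large $\rho$.

At this $(x,\tau)$, let $k_{ij}z^{\ell_{ij}}$ be the lowest-order term of each nonzero coefficient of $\lambda_1^i\lambda_2^j$ in $P$. Define

$$F_{ij}(u,v,s)=-\ln|k_{ij}|+iu+jv+\ell_{ij}s,\qquad f=\min F_{ij}.$$

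Thus $e^{-F_{ij}}$ is the modulus of that monomial at $(\lambda_1,\lambda_2,|z|)=(e^{-u},e^{-v},e^{-s})$. Lemma 10(3) gives $k_{ij}=k_i^1k_j^2$ and $\ell_{ij}=\ell_i^1+\ell_j^2$ whenever $ij=0$.

Let $u_1=\nu s-B_0$, where $B_0$ is a large constant. At $u=u_1$,

$$F_{i0}-F_{i_*0}=\ln|k^1_{i_*}/k^1_i|+(i_*-i)B_0+\big(\ell_i^1-\nu(i_*-i)\big)s.$$

For $i<i_*$, this is nonnegative by the choice of $\nu$ and $B_0$. For $i>i_*$, it tends to infinity with $s$. The same holds for the second feature. So, for each large $s$, we can choose $u_2>u_1$ large enough that

$$f=F_{i_*0}\text{ at }(u_1,u_2),\qquad f=F_{0j_*}\text{ at }(u_2,u_1),\qquad f=F_{00}\text{ at }(u_2,u_2).$$

At $(u_1,u_1)$ we have $f\le F_{i_*j_*}$. Combining these four relations gives

$$f(u_1,u_1,s)+f(u_2,u_2,s)-f(u_1,u_2,s)-f(u_2,u_1,s)\le-\ln|\varphi(\tau)/\varphi(0)|\le-T.$$

**Step 4: the interaction persists along a path.** Lemma 12 applies for every large $s$, with margin $\Lambda=T/(2(D+1)^6)$. For a given pair of indices, its conclusions and the inequalities $u,v\ge\nu s-B_0$ define a convex polyhedron in $(u,v,s)$. There are finitely many pairs, so $s$ is unbounded above on one of these polyhedra. That polyhedron contains a ray

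$$(u,v)=(u_0+u_*s,\ v_0+v_*s),\quad s\ge s_0,\qquad\text{with }u_*,v_*\ge\nu.$$

The admissible directions $(u_*,v_*)$ form a nonempty polyhedron inside $[\nu,\infty)^2$. Its defining inequalities are rational and come from a finite list depending only on $m$. Choose a vertex and put $\bar\nu=\max(u_*,v_*)$.

With $t=e^{-s}$, the ray defines the path $\lambda_1=e^{-u_0}t^{u_*}$, $\lambda_2=e^{-v_0}t^{v_*}$ at $(x,\sqrt\tau)$. Along it, $e^f$ is a constant times a power of $t$, and

$$e^fP(t\zeta,\lambda_1,\lambda_2;x,\tau)=\sum_{i,j}\pm e^{f-F_{ij}}\zeta^{\ell_{ij}}(1+O(t)).$$

Each $F_{ij}-f$ is nonnegative and affine in $s$, so it is constant or tends to infinity. The sum therefore converges to $Q_0+Q_1$. Here $Q_0$ collects the surviving terms whose indices lie on the line of Lemma 12, and $Q_1$ collects the others. The coefficients of $Q_1$ have total modulus at most $(D+1)^2e^{-\Lambda}$.

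**Step 5: counting the rays.** Let $(i_0,j_0)$ be the primitive integer direction of that line, so that $i_0,j_0\ge1$. All surviving terms share the same value of $iu_*+jv_*+\ell_{ij}$. The exponents in $Q_0$ are thus distinct, and their differences are integer multiples of $i_0u_*+j_0v_*$. The greatest common divisor $g$ of these differences satisfies

$$g\ge i_0u_*+j_0v_*\ge\nu+\bar\nu.$$

Hence $Q_0$ is a monomial times a polynomial in $\zeta^g$. Its degree is at most $D$, its coefficients have modulus at most one, and at least two have modulus exactly one.

We claim that the arguments of the nonzero roots of $Q_0+Q_1$ are $2\pi(1+\delta/2)/g$-dense once $\Lambda$ exceeds a constant depending only on $D$ and $\delta$. Otherwise there is a sequence of counterexamples with $Q_1\to0$. Along a subsequence, $g$ is fixed and $Q_0$ converges to a polynomial with the properties just listed. This limit has a nonzero root, and so it vanishes at all $g$ rotations of that root. Hurwitz's theorem gives a contradiction.

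Choose $\rho=\rho_0(m,\delta)$ to make $\Lambda$ this large. Lemma 11 then gives the first density statement. ∎

## 5 Discussion

A correct equilibrium forces the spectrum of a fixed linear algorithm to surround the origin, and this defeats every choice of momentum. Separating the stepsizes changes the mean matrix over time and so escapes the obstruction.

The lower bound concerns linear methods built from one-step transitions, with deterministic weights. It does not cover data-dependent weights, eligibility traces, or matrix preconditioners such as least-squares TD. On-policy, the threshold $\gamma_0$ depends on the size of the algorithm, and the best exponent for a given size and a smaller discount factor remains open. The upper bound is in mean square and uses independent samples. Markovian and high-probability versions are natural next questions.

## Appendix A. Proof of Proposition 6

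For the first statement, put $\tilde\theta_n=\theta_n-\theta^*$ and $\bar\alpha=(1-\gamma)/4$. Since $\varsigma=0$, we have $\tilde\theta_{n+1}=\tilde\theta_n-\bar\alpha\phi_n\psi_n^\top\tilde\theta_n$. Stationarity and Cauchy–Schwarz give $\theta^\top A\theta\ge(1-\gamma)\|\theta\|_C^2$ and $\mathbb E(\psi^\top\theta)^2\le4\|\theta\|_C^2$. Hence

$$\mathbb E\big[\|\tilde\theta_{n+1}\|^2\mid\tilde\theta_n\big]\le\|\tilde\theta_n\|^2-\tfrac14(1-\gamma)^2\|\tilde\theta_n\|_C^2,$$

and $\mathcal A_1$ finishes the proof.

For the second, fix $(x,0)\in\mathcal N$ and let $\lambda_1=\lambda_2=\lambda$. Then $C=\lambda I$ and $A=x\lambda I$. By induction, each block of $\mathbb EX_n$ is $b$ times a polynomial in $\lambda$ of degree at most $mn$. Since $b=x\lambda\theta^*$, we get $\theta^*-\mathbb E\theta_n=q(\lambda)\theta^*$ with $q(0)=1$ and $\deg q\le mn+1$. Apply Lemma 9 to $\Sigma=[1/\kappa,\gamma^2/8]$, with $r_0=\gamma^2/8$, $r_1=r_2=1/\kappa$ and $\Theta_1=\Theta_2=2\pi$. ∎

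## Appendix B. Technical Results

### Proof of Lemma 9

We may assume $n\ge1$ and $\sup_\Sigma|q|=e^{-\Lambda}$ with $0<\Lambda<\infty$. Choose $z_k\in\Sigma$ with $|z_k|=r_0(n+k)/(2n)$ for $0\le k\le n$. Then $|z_j-z_k|\ge r_0|j-k|/(2n)$. Lagrange interpolation gives, for $|z|\le r_0$,

$$e^\Lambda|q(z)|\le\sum_{k=0}^n\frac{(4n)^n}{k!\,(n-k)!}\le(8e)^n\le e^{4n}.$$

Take a smooth, convex, nondecreasing $\Phi$ that vanishes on $(-\infty,0]$ and satisfies $\Phi(t)\le t$ for $t\ge0$ and $\Phi(\Lambda)\ge\Lambda/2$. The function $U=\Phi(\Lambda+\ln|q|)$ is smooth, nonnegative and subharmonic, and it vanishes on $\Sigma$.

Write $z=e^{s+\mathrm i\vartheta}$, let $\langle\cdot\rangle$ denote the average over $\vartheta$, and put $\Psi(s)=\langle U^2\rangle^{1/2}$. As $U^2$ is subharmonic, $\Psi$ is nondecreasing and $\Psi\ge U(0)\ge\Lambda/2$. Also, $\Psi(\ln r_0)\le4n$.

From $U_{ss}\ge-U_{\vartheta\vartheta}$ and integration by parts,

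$$\Psi\Psi''+(\Psi')^2=\langle U_s^2+UU_{ss}\rangle\ge\langle U_s^2\rangle+\langle U_\vartheta^2\rangle.$$

Cauchy–Schwarz gives $(\Psi')^2\le\langle U_s^2\rangle$. On a circle where $\Sigma$ is $\Theta$-dense, the set $\{U>0\}$ consists of arcs of angle at most $\Theta$, with $U=0$ at their ends. Wirtinger's inequality then gives $\langle U_\vartheta^2\rangle\ge(\pi/\Theta)^2\Psi^2$. Thus $\Psi''\ge(\pi/\Theta)^2\Psi$.

Since $\Psi'\ge0$, over an $s$-interval of length $\ell$ the function $\Psi$ grows by a factor of at least $\cosh(\pi\ell/\Theta)\ge\frac12e^{\pi\ell/\Theta}$. Applying this to both annuli yields

$$4n\ge\tfrac\Lambda8\,(r_0/r_1)^{\pi/\Theta_1}(r_1/r_2)^{\pi/\Theta_2}.\qquad∎$$

### Proof of Lemma 10

Work over the field of real rational functions of $\iota$. The polynomials $q$ with $\Pi q(G)=0$ form a proper ideal containing $\det(zI-G)$. Let $\chi$ be its monic generator, of degree $r$ with $1\le r\le2m$. By Gauss's lemma, $\chi$ lies in $\mathbb R[z,\iota]$ and divides $\det(zI-G)$ there. Entries of $G$ have degree at most $2m$, so $\chi$ has total degree at most $4m^2$.

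*Part 1.* By minimality, $\Pi,\Pi G,\dots,\Pi G^{r-1}$ are linearly independent over the field. Write them as columns of a matrix, and let $\Delta$ be a nonzero $r\times r$ minor. Its degree is at most $(2m)^3$.

Fix $\iota$ and let $\sum_{k<r}c_kz^k$ be the remainder of $q$ modulo $\chi$. Then $\Pi q(G)=\sum_kc_k\Pi G^k$. Cramer's rule bounds each $|\Delta(\iota)c_k|$ by a constant times $\|\Pi q(G)\|$. At a root of $\chi$, we have $q(z)=\sum_kc_kz^k$. The parameters $\iota$ range over a bounded set, so both the constant and the roots are bounded independently of $\kappa$.

*Part 2.* Conjugation by $I_m\otimes\operatorname{diag}(1,-1)$ sends $G(a)$ to $G(-a)$ and preserves the relation $\Pi q(G)=0$. Uniqueness of $\chi$ shows that it is even in $a$.

*Part 3.* At $a=0$ the two feature coordinates decouple. So $\det(zI-G)$ is a polynomial in $(z,\lambda_1,x)$ times a polynomial in $(z,\lambda_2,x)$. By unique factorization, its monic divisor $\chi|_{a=0}$ has the same form.

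*Part 4.* Write $\chi(z)=\chi(0)+z\tilde\chi(z)$. Consistency gives $GX^*=Hb$ and $\Pi X^*=A^{-1}b$. Hence

$$0=\Pi\chi(G)X^*=\chi(0)A^{-1}b+\Pi\tilde\chi(G)Hb.$$

Here $b$ is arbitrary and $\iota$ ranges over a set with nonempty interior. Therefore

$$\chi(0)\operatorname{adj}A=-(\det A)\,\Pi\tilde\chi(G)H$$

is a polynomial identity. Its top left entry shows that $\det A=x^2\lambda_1\lambda_2+a^2$ divides $x\lambda_2\chi(0)$. Substituting $a^2=-x^2\lambda_1\lambda_2$ proves the claim. ∎

### Proof of Lemma 11

*Part 1.* Choose $\xi\in[0,1]^4$ with $\Delta(\iota(1)+\xi)\ne0$, and put $\tilde\iota(t)=\iota(t)+t^N\xi$. Then $\Delta(\tilde\iota(t))$ is a nonzero finite combination of powers of $t$ with exponents in $[0,ND]$. So $\Gamma_0/|\Delta(\tilde\iota(t))|\le t^{-ND-1}$ for small $t$.

Since $N>\bar u$, the perturbed values of $(x,y)$ converge to the original ones, and so they eventually lie in the open set $\mathcal N$. For large $\Gamma$ and $t$ in the stated range, $\tilde\iota(t)$ therefore describes a problem in $\mathcal H_\kappa$, and $t^{-ND-1}\le\kappa^{K_0}$. Now apply Lemma 10(1).

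*Part 2.* As $E<N$, the limit $Q$ is unchanged when $\iota$ is replaced by $\tilde\iota$. The roots of a monic polynomial that depends continuously on a real parameter can be labelled continuously (Kato 1976, Chapter II, Theorem 5.2). Call them $z_k(t)$.

The limit set of $z_k(t)/t$ on the Riemann sphere is connected and contains only roots of $Q$ and possibly $\infty$. It is thus a single point. By Hurwitz's theorem, every root $\zeta$ of $Q$ is such a limit.

For $\zeta\ne0$, the corresponding curve $z_k(t)=t(\zeta+o(1))$ has argument tending to $\arg\zeta$. Restrict it to small $t$ in the range of Part 1. After enlarging $\Gamma$, it crosses every circle with radius in $[\Gamma\kappa^{-1/\bar u},1/\Gamma]$ within angle $(\Theta-\Theta')/2$ of $\arg\zeta$. ∎

### Proof of Lemma 12

Almost everywhere, $\partial_vf$ is the second coordinate $j(u,v)$ of the minimizing index. The hypothesis reads

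$$\int_{u_1}^{u_2}[j(u_2,v)-j(u_1,v)]\,dv\le-T.$$

The integrand is at least $-D$, so it is negative on a set of measure at least $T/D$. For all but finitely many $v$, the minimizing index changes finitely often as $u$ increases, and each change lowers its first coordinate. Where the integrand is negative, some change also lowers the second.

There are at most $(D+1)^4$ pairs of indices. So, for one pair with $i<i'$ and $j<j'$, the segment $\{f=F_{ij}=F_{i'j'}\}\cap[u_1,u_2]^2$ has $v$-extent at least $T/(D+1)^5$.

For an index off the line through this pair, $F_{i''j''}-f$ is nonnegative and affine along the segment. Its slope in $v$ is

$$\frac{(j''-j)(i'-i)-(i''-i)(j'-j)}{i'-i},$$

which has modulus at least $1/D$. The midpoint of the segment therefore has the required margin. ∎

## Appendix C. Proof of Theorem 5

Notation introduced here is local to this appendix. Constants in $O(\cdot)$ are absolute unless stated otherwise, and $\mathbb E_n$ denotes expectation given the iterates at time $n$.

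### C.1 Algebraic Manipulations

Put

$$R=\mathbf C^{1/2},\qquad N_0=C^{-1/2}AC^{-1/2},\qquad N=\frac1{16L}\begin{pmatrix}0&-N_0^\top\\N_0&I\end{pmatrix}.$$

We have $\|R\|\le1$ and $\|R^{-1}\|\le\sqrt\kappa$. Cauchy–Schwarz gives $\|N_0\|\le L$, so $\|N\|\le1/8$. Define

$$P=I+\frac1{4L^2}\begin{pmatrix}0&N_0^\top\\N_0&0\end{pmatrix},\qquad\mu=\frac{\sigma^2}{128L^3}.$$

Then $\frac34I\preceq P\preceq\frac54I$. For $Z=(Z_1,Z_2)$,

$$16L\,Z^\top PNZ=\|Z_2\|^2+\frac{\|N_0Z_1\|^2-\|N_0^\top Z_2\|^2+Z_2^\top N_0Z_1}{4L^2}\ge\frac58\|Z_2\|^2+\frac{\|N_0Z_1\|^2}{8L^2}.$$

Consequently,

$$Z^\top PNZ\ge\mu\|Z\|^2.\tag{10}$$

Let $u=\bar v-v$, $f=\bar p-p$ and $Y=R(v-v^*)$. Then $R^{-1}g_n=Ru+NY+\zeta$, where $\mathbb E_n\zeta=0$. Step $n$ of (6), marked by a plus sign, reads

$$Y^+=Y+\alpha_nRu,\qquad u^+=(1-\alpha_n)u+\beta_n(f-g_n),\qquad f^+=(1-\alpha_n)f-\beta_ng_n.\tag{11}$$

With $u=(u_1,u_2)$, the two blocks of $g_n$ are

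$$\phi\phi^\top u_1-\frac{\psi\phi^\top w}{16L}\qquad\text{and}\qquad\phi\Big(\phi^\top u_2+\frac{\psi^\top(\theta-\theta^*)+\phi^\top w-(r-\psi^\top\theta^*)}{16L}\Big).$$

Using $\mathcal A_2$ and $\psi^\top C^{-1}\psi\le4S$, we get

$$\mathbb E_n\|\zeta\|^2\le\mathbb E_n\|R^{-1}g_n\|^2\le4S\big(\|Ru\|^2+\|Y\|^2+\varsigma^2\big).\tag{12}$$

Hold $\eta=\alpha_n/\beta_n$ fixed during the step, and set

$$U=\eta u,\qquad M=\eta R^{-1}f,\qquad Z=Y+M,\qquad J=\eta R^{-1}N,\qquad E=U+JZ.$$

Put $\beta'=\beta_n/(1-\alpha_n)$ and $\mathcal T(U,M)=(U+\beta'RM-\beta'R^2U,\ M-\beta'RU)$. Substitution in (11), with $\beta_nRJ=\alpha_nN$, gives

$$Z^+=Z-\alpha_n[NZ+(I-N)M+\zeta],\tag{13}$$

$$(U,M)^+=(1-\alpha_n)\mathcal T(U,M)+\alpha_n\Delta_0-\alpha_n(R\zeta,\ \zeta),\tag{14}$$

$$(E,M)^+=(1-\alpha_n)\mathcal T(E,M)+\alpha_n\Delta_1-\alpha_n((R+J)\zeta,\ \zeta),\tag{15}$$

where $\Delta_0=-(RNY,\ NY)$ and $\Delta_1=(RNM+J(I-N)Y,\ NM)$. Note also that

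$$\alpha_nRu=\beta_nRU=\beta_nRE-\alpha_nNZ.\tag{16}$$

### C.2 A Key Lemma

Suppose $\beta'\le1/6$, and define $|(U,M)|^2=\|U\|^2+\|M-\beta'RU\|^2$. This norm is within a factor $7/6$ of the Euclidean norm. We claim that

$$|\mathcal T(U,M)|^2\le|(U,M)|^2-\tfrac12\beta'\|RU\|^2.\tag{17}$$

By diagonalizing $R$, it suffices to treat a scalar $R\in(0,1]$. Put $h=\beta'R$, $c=hR-h^2\in[0,1]$ and $M'=M-hU$. The first component of $\mathcal T(U,M)$ is $U'=(1-c)U+hM'$, and

$$|\mathcal T(U,M)|^2=U'^2+(M'-hU')^2=M'^2+(1-c)^2U^2-h^2M'^2+h^2U'^2.$$

Since $U'^2\le2U^2+2h^2M'^2$, this is at most $M'^2+(1-c+2h^2)U^2$. Now $c-2h^2=\beta'R^2(1-3\beta')$ proves (17).

Define two quadratic forms in $(Y,u,f)$, which depend on $n$ through $\eta$ and $\beta'$:

$$V_n=|(U,M)|^2+\|Z\|^2,\qquad W_n=|(E,M)|^2+\tfrac\mu{16}Z^\top PZ.$$

Write $V_n^+$ and $W_n^+$ for the same forms evaluated at the next state.

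**Lemma 13.** *There is an absolute constant $c_0\in(0,1/7)$ such that the following hold when $\alpha_n\le\beta_n\le c_0/S$.*

1. *$\mathbb E_nV_n^+\le(1+O(\alpha_n))V_n+O(S\alpha_n^2\varsigma^2)$.*
2. *If also $\eta\sqrt\kappa\le c_0\mu^2$, then $\mathbb E_nW_n^+\le(1-\mu\alpha_n/4)W_n+O(S\alpha_n^2\varsigma^2)$.*

*Proof.* Use convexity of the squared norm in (14), and then (17). This gives

$$\mathbb E_n|(U,M)^+|^2\le|(U,M)|^2-\tfrac12\beta_n\|RU\|^2+\alpha_n|\Delta_0|^2+O(\alpha_n^2\mathbb E_n\|\zeta\|^2).$$

Here $|\Delta_0|^2=O(V_n)$. By (13),

$$\mathbb E_n\|Z^+\|^2\le\|Z\|^2+O(\alpha_nV_n)+\alpha_n^2\mathbb E_n\|\zeta\|^2.$$

By (12) and (16), the noise terms are $O(S\beta_n^2\|RU\|^2+S\alpha_n^2(V_n+\varsigma^2))$. For small $c_0$, the first of these is absorbed by $-\frac12\beta_n\|RU\|^2$. This proves the first statement.

For the second, write $\varrho=\eta\sqrt\kappa\le1/2$ and $\Xi=|(E,M)|$. As $\|J\|\le\varrho/8$,

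$$\|\Delta_1\|\le\tfrac{\sqrt2}8\|M\|+\tfrac{9\varrho}{64}(\|Z\|+\|M\|)\le\tfrac14\|M\|+\tfrac\varrho7\|Z\|.$$

Hence $|\Delta_1|^2\le\Xi^2/4+\varrho^2\|Z\|^2$. The same convexity argument applied to (15) gives

$$\mathbb E_n|(E,M)^+|^2\le(1-\tfrac34\alpha_n)\Xi^2-\tfrac12\beta_n\|RE\|^2+\alpha_n\varrho^2\|Z\|^2+O(\mathcal R),$$

where, by (12) and (16), we can take

$$\mathcal R=S\beta_n^2\|RE\|^2+S\alpha_n^2(\|Z\|^2+\Xi^2+\varsigma^2).$$

Next, $2|Z^\top P(I-N)M|\le3\|Z\|\|M\|\le\mu\|Z\|^2+4\Xi^2/\mu$. So (10) and (13) give

$$\mathbb E_n[(Z^+)^\top PZ^+]\le Z^\top PZ-\mu\alpha_n\|Z\|^2+\tfrac{4\alpha_n}\mu\Xi^2+O(\mathcal R).$$

Combining the two estimates,

$$\mathbb E_nW_n^+\le W_n-\tfrac12\alpha_n\Xi^2-\alpha_n\Big(\tfrac{\mu^2}{16}-\varrho^2\Big)\|Z\|^2-\tfrac12\beta_n\|RE\|^2+O(\mathcal R).$$

We have $S\beta_n\le c_0$, $\varrho\le c_0\mu^2$ and $S\alpha_n\le c_0^2\mu^2$. For small $c_0$, the right side is therefore at most

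$$W_n-\tfrac14\alpha_n\Xi^2-\tfrac1{32}\mu^2\alpha_n\|Z\|^2+O(S\alpha_n^2\varsigma^2).$$

The second statement follows from $P\preceq\frac54I$. ∎

### C.3 Conclusion of the Proof

Whenever these forms are defined and $\eta\le1$, we have $\|\theta_n-\theta^*\|_C^2\le\|Y\|^2=O(W_n/\mu)$ and $V_n=O(\mathcal E_n)$. If $\eta\sqrt\kappa\le1$, then also $W_n=O(V_n)$.

**Constant stepsizes.** Take $K_2$ to be a large absolute multiple of $S/\mu^2$. The form $W_n$ then does not depend on $n$, and Lemma 13(2) applies at every step. Iterating it gives

$$\mathbb EW_n\le e^{-\mu\bar\alpha n/4}W_0+O(S\bar\alpha\varsigma^2/\mu).$$

This proves the second statement of the theorem.

**Decreasing stepsizes.** From now on, implied constants and $B,B'$ may depend on $S,L,\sigma,\alpha,\beta$, but not on $\kappa$. Let $n_0$ be the first index with $\beta_{n_0}\le c_0/S$. By (11) and (12), $\mathbb E_n\mathcal E_{n+1}=O(\mathcal E_n+\varsigma^2)$. Thus $\mathbb EV_{n_0}=O(\mathcal E_0+\varsigma^2)$.

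From step $n$ to step $n+1$, the numbers $\eta$ and $\beta'$ change by factors $1+O(1/n)$. At a fixed state, $U$ and $M$ change by such a factor, and $Z$ changes by $O(\|M\|/n)$. If $\eta\sqrt\kappa\le1$, then $E$ changes by $O((\|E\|+\|M\|)/n)$. So, as quadratic forms, $V_{n+1}\le(1+O(1/n))V_n$. The same holds for $W_n$ once $\eta\sqrt\kappa\le1$.

Let $n_1=\lceil B\kappa^{1/(2(\alpha-\beta))}\rceil$ with $B$ large. Applying Lemma 13(1) on $[n_0,n_1]$ yields

$$\mathbb EW_{n_1}\le\exp\big(O(n_1^{1-\alpha})\big)(\mathcal E_0+\varsigma^2).$$

For $n\ge n_1$, Lemma 13(2) applies, and the $O(1/n)$ change of form is at most $\mu\alpha_n/8$. Hence

$$\mathbb EW_{n+1}\le(1-\mu\alpha_n/8)\,\mathbb EW_n+B'\alpha_n^2\varsigma^2.$$

For large $B$, we also have $\alpha_{n+1}\ge(1-\mu\alpha_n/16)\alpha_n$ in this range. The sequence $a_n=\mathbb EW_n-16B'\alpha_n\varsigma^2/\mu$ therefore satisfies $a_{n+1}\le(1-\mu\alpha_n/8)a_n$. It follows that

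$$\mathbb EW_n\le\exp\Big(O(n_1^{1-\alpha})-\frac\mu8\sum_{k=n_1}^{n-1}\alpha_k\Big)(\mathcal E_0+\varsigma^2)+O(\alpha_n\varsigma^2).$$

Once $n$ exceeds a large constant multiple of $n_1$, the exponent is at most $-\mu n^{1-\alpha}/16$. Since this exponential is $O(n^{-\alpha})$ and $\|\theta_n-\theta^*\|_C^2=O(W_n)$, the first statement holds for sufficiently large $K_1$. ∎
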